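# A Tight Counting Separation Between Chain of Thought and Latent Thought in Equivariant Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Sato showed that chain of thought (CoT) beats latent thought at approximate counting, provided that approximate counting cannot be derandomized. We replace this hypothesis with a restriction on the model and determine the size of the gap. Our Transformers are *equivariant*: they read the prompt as a set, with one token per term or edge, and their weights are invariant under renaming variables. To count the solutions of an $n$-variable DNF with at most $n^2$ terms to relative error $1/n$, equivariant latent thought needs width $n^{\Theta(\log^2 n)}$, even with unlimited iterations. To count $q$-colorings within a factor of two, for fixed maximum degree $\Delta\ge3$ and fixed $q\ge2\Delta$, it needs width $n^{\Theta(\log n)}$. Equivariant CoT solves both tasks at polynomial width by emitting $n$ names. Every equivariant hybrid of polynomial width needs $\Omega(n)$ symmetry-breaking tokens. The lower bounds use no complexity assumption. The matching constructions use hardmax attention and exact arithmetic.

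## 1 Introduction

A Transformer can extend its computation by emitting tokens, as in CoT, or by feeding hidden states back, as in Coconut and looped Transformers (looped TFs). Xu and Sato (2025) compared these paradigms and found an advantage for each. Latent thought parallelizes better, while CoT can run randomized approximation schemes. They illustrate the second advantage with DNF formulas and graph colorings.

That advantage assumes $\mathsf{FPTAS}\subsetneq\mathsf{FPRAS}$ for self-reducible relations. The assumption implies $\mathsf P\ne\mathsf{NP}$ (Stockmeyer, 1983), and it is false if $\mathsf E$ requires exponential-size circuits (Impagliazzo and Wigderson, 1997). Their coloring task cannot witness it, because that task has an FPTAS (Liu et al., 2019).

Emitting a token also does something other than flip a coin: it selects one of several interchangeable objects. A hidden state computed with symmetric weights must treat these objects alike. This suggests two questions.

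> *Does symmetry alone separate CoT from latent thought on these counting tasks?*
>
> *If so, how much width, or how many tokens, does it take to close the gap?*

### 1.1 Our Contributions

We answer both questions for equivariant Transformers, which we define in Section 2.1.

**Iterations cannot replace symmetry breaking.** At polynomial width, equivariant latent thought misestimates DNF counts by a factor $n^{\Omega(1)}$ and coloring counts by a factor $2^{\Omega(n)}$ in the worst case (Theorems 4.2 and 4.3). This holds for any number of layers, iterations and coin flips.

**Quasi-polynomial width can.** For both tasks we determine the necessary width up to the constant in the exponent (Corollary 4.4). The DNF upper bound comes from a symmetric iteration that repeatedly projects a residual onto the terms.

**So can linearly many tokens.** CoT succeeds at polynomial width after emitting $n$ names (Theorem 3.1). For relative error $1/n$ on DNFs, or a factor of two on colorings, this is optimal up to a constant. Arbitrary latent computation between the tokens does not help.

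## 2 Background

### 2.1 Models of Computation

The elements of $[n]$ are *names*, and $S_n$ permutes them. Logarithms are base two. A different model is allowed for each $n$.

**Definition 2.1 (Tasks).** A *prompt* is a set $X$ of terms or edges.

- In **#DNF**, $X\subseteq\{-1,0,1\}^n$ and $|X|\le n^2$. A term $a$ accepts $x\in\{\pm1\}^n$ if $x_v=a_v$ whenever $a_v\neq0$. The task is to count the assignments accepted by some term.
- In **#COL**, constants $\Delta\ge3$ and $q\ge2\Delta$ are fixed. The prompt is the edge set of a graph on $[n]$ of maximum degree at most $\Delta$. The task is to count its proper $q$-colorings.

**Definition 2.2 (Equivariant Transformer).** We use the standard block, with residual connections, ReLU feedforward layers, and softmax or saturated hardmax attention.

- The channels, hidden units, heads, head coordinates, padding positions and output vocabulary are finite sets on which $S_n$ acts. The *width* is the size of the largest of these sets.
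- All weights, biases and embeddings are invariant; for example, $W_{\pi a,\pi b}=W_{a,b}$. The assignment of coordinates to heads is also invariant.
- Each element of $X$ occupies one position and has no positional embedding. Prompt and padding positions attend to one another without a mask.
- Generated positions are fixed by $S_n$, may have positional embeddings, and attend causally.

For example, there may be one channel for every $k$-tuple of names, as in higher-order graph networks (Maron et al., 2019).

**Definition 2.3 (Reasoner).** A *reasoner* is an equivariant Transformer that performs finitely many steps of three kinds:

- a *loop*, which feeds all hidden states back;
- a *Coconut step*, which appends the hidden state of an $S_n$-fixed position;
- a *CoT step*, which samples a token at such a position and appends it. Probabilities are proportional to a nonnegative entrywise function of the output scores.

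The choice of the next step and the final answer may be arbitrary functions of the emitted tokens and of the state entries whose indices are fixed by $S_n$.

A token is *plain* if $S_n$ fixes it, and *naming* otherwise. Digits and coin flips are plain. The *naming budget* $T$ is the largest number of naming tokens in any run. *Latent thought* means $T=0$, so it may still sample the digits of its answer.

All approximation guarantees must hold with probability at least $2/3$ on every prompt. Arithmetic is exact. The lower bounds also allow entrywise rounding, but not left-to-right rounding of partial sums, which would order the summands.

**On the role of equivariance.** The restriction cannot simply be dropped. With ordered inputs, the coins of an FPRAS can be amplified and fixed (Adleman, 1978). Latent thought of polynomial width then evaluates the resulting circuit (Xu and Sato, 2025). Our separation therefore measures the value of symmetry breaking. It does not apply to models that can use the order of the prompt, and it does not separate $\mathsf{FPTAS}$ from $\mathsf{FPRAS}$.

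### 2.2 Related Work

**Separations between reasoning paradigms.** The counting separation of Xu and Sato (2025) and the memory separation of Zhang (2026) are conditional. Chen et al. (2024) prove unconditional bounds for shallow, narrow decoders. We allow arbitrary depth and any polynomial width, but require equivariance.

**Symmetric computation.** Our gadgets descend from those of Cai, Fürer and Immerman (1992). Our indistinguishability argument adapts the bijective game of Hella (1996) and the support method of Anderson and Dawar (2017). These tools give lower bounds for linear equations (Atserias et al., 2009), for *exact* counting (Dawar and Wilsenach, 2020; Dawar et al., 2025), and for approximate *optimization* (Atserias and Dawar, 2019). We know of no earlier tight bounds of this kind for approximating DNF or coloring counts. In both tasks, deciding whether a solution exists is trivial and an FPRAS is available.

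**Equivariant networks.** Random identifiers are known to overcome symmetry limitations (Abboud et al., 2021), and Theorem 3.1 adapts that idea. *The Cost of Symmetry* (2026) studies permutation-invariant networks through symmetric circuits. Abboud et al. (2020) train graph networks for DNF counting.

## 3 Names or Width Enable Approximate Counting

All constructions have a constant number of layers and use saturated hardmax attention. Full proofs are in Appendix A.

### 3.1 CoT Suffices with Linearly Many Names

**Theorem 3.1.** For either task and any $\varepsilon\in(0,1)$, an equivariant CoT with naming budget $n$ achieves relative error $\varepsilon$. Its width and number of steps are $\mathrm{poly}(n,1/\varepsilon)$.

*Proof sketch.* The model emits the names in random order. It then reads the prompt in that order and runs an ordinary approximation scheme. ∎

### 3.2 Latent Thought Suffices with Quasi-polynomial Width

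**Theorem 3.2.** For any $\varepsilon\in(0,1)$, a deterministic equivariant looped TF solves #DNF with relative error $\varepsilon$. It has width $n^{O(\log n\,\log(n/\varepsilon))}$ and uses $O(n^2/\varepsilon)$ loops.

*Proof sketch.* Each term maintains a low-degree polynomial on the subcube it accepts. All terms simultaneously adjust their polynomials so that the sum approaches the indicator of the formula. The analysis orders the terms, but the iteration does not. ∎

**Theorem 3.3.** There is $C=C(\Delta,q)$ such that, for every integer $t\ge1$, a deterministic equivariant looped TF of width $n^{O(t)}$ solves #COL in one loop within a factor $\exp(0.1+Cn2^{-t/C})$.

*Proof sketch.* By polynomial interpolation, the logarithm of the count is close to an invariant polynomial of degree $t$ in the edge indicators. ∎

## 4 Counting Requires Names or Width

Throughout this section, $n$ is sufficiently large and $k$ is a positive integer. Full proofs are in Appendix B.

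### 4.1 Lower Bounds for DNF Counting

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $k\le n^{1/3}$, let $\gamma_0=2^{-C(1+k/\log n)}$, and let $0<\varepsilon<\gamma_0$. Every equivariant reasoner of width at most $n^k$ that solves #DNF with relative error $\varepsilon$ has
$$T\ \ge\ \frac1{Ck}\,\min\Big\{\frac{\gamma_0}{\varepsilon},\ \frac nk\Big\}.$$

*Proof sketch.* We encode a parity system on an expander as a DNF. The formula is a tautology exactly when the system is inconsistent, and the model cannot detect this without naming one of its variables. Each unknown is secret-shared among $\ell=O(\log n)$ pairs of variables. An expander on $O(1+k/\ell)$ vertices then suffices, which accounts for the factor $\log n$. Finally, we hide one consistent system among many inconsistent ones. ∎

At polynomial width, even coarse estimates and next-token probabilities are out of reach.

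**Theorem 4.2.** There is $c>0$ such that the following hold for equivariant latent thought of width at most $n^k$, where $k\le c\log n$.

1. It cannot solve #DNF within a factor $n^{c/k}$.
2. Suppose it is given the name of a variable as its first token, and must sample that variable's value in a uniform satisfying assignment. On some satisfiable prompt, its total variation error is at least $1/2-n^{-c/k}$.

### 4.2 Lower Bound for Colorings

**Theorem 4.3.** There is $C=C(\Delta,q)$ with the following property. Let $\rho\ge2$ satisfy $2^{Ck}\log\rho\le n$. Every equivariant reasoner of width at most $n^k$ that solves #COL within a factor $\rho$ has
$$T\ \ge\ \frac{n}{2^{Ck}\log\rho}.$$

*Proof sketch.* We build two indistinguishable graphs of maximum degree three on $O(k)$ vertices. A flow expansion shows that their coloring counts differ once the edges are suitably subdivided. Disjoint copies amplify the difference. ∎

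### 4.3 Separation in Approximate Counting

**Corollary 4.4.** For equivariant reasoners, the following hold.

1. For $2^{-n^{1/4}}\le\varepsilon\le1/n$, the least width at which latent thought solves #DNF with relative error $\varepsilon$ is $n^{\Theta(\log n\,\log(1/\varepsilon))}$.
2. The least width at which latent thought solves #COL within a factor of two is $n^{\Theta(\log n)}$.
3. Let $k$ be a sufficiently large constant. At width $n^k$, the least naming budget is $\Theta(n)$, both for #DNF with relative error $1/n$ and for #COL within a factor of two.

Looped TFs attain the first two bounds, and CoT attains the third.

*Proof.* Section 3 gives the upper bounds. When $T=0$, Theorem 4.1 forces $k>n^{1/3}$ or $\varepsilon\ge\gamma_0$. In either case $k=\Omega(\log n\,\log(1/\varepsilon))$. Likewise, Theorem 4.3 with $\rho=2$ forces $2^{Ck}>n$. For constant $k$, both theorems give $T=\Omega(n)$. ∎

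## 5 Conclusion

For equivariant Transformers, the counting advantage of CoT needs no hypothesis and survives unlimited latent iteration. On the two tasks studied by Xu and Sato, it can be offset by quasi-polynomial width or by linearly many names, and neither amount can be substantially reduced.

Two questions remain open. Our DNF bounds do not match for constant $\varepsilon$, where the exponent lies between $\Omega(\log n)$ and $O(\log^2n)$. The DNF lower bound also relies on terms being positions, and we do not know the optimal width when channels may be indexed by tuples of terms.

## A Deferred Proofs for Section 3

### A.1 Technical Tools

Each construction has one padding position $\star$, fixed by $S_n$. We use two operations. Each takes a constant number of layers and can be applied identically across an orbit of channels, so it preserves equivariance.

**Gating.** If $\beta\in\{0,1\}$ and $|x|\le C_0$, then
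$$\beta x=\mathrm{ReLU}\big(x-C_0(1-\beta)\big)-\mathrm{ReLU}\big(-x-C_0(1-\beta)\big).$$
A bound $C_0$ exists because each construction has finitely many prompts and runs. Feedforward layers can therefore multiply a channel by a bit. They can also apply invariant linear maps and erase scratch channels.

**Selective sums.** Suppose a head gives nonpositive scores to the prompt positions, and let $J$ be the set of those with score zero. Give $\star$ score $0$ and value $0$, and give generated positions score $-1$. Hardmax returns the sum of the values over $J$, divided by $1+|J|$.

An extra value coordinate, equal to one only at $\star$, returns $1/(1+|J|)$. A feedforward layer converts this to a one-hot encoding of $|J|\in\{0,\dots,n^2\}$. Gating then recovers the exact sum.

### A.2 Proof of Theorem 3.1

The vocabulary is $[n]$ together with two plain bits. The first $n$ tokens $\pi_1,\dots,\pi_n$ are names sampled without replacement. We identify an edge with its indicator vector, so that $X\subseteq\{-1,0,1\}^n$ in both tasks.

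Define an *oracle gate* with input bits $p_{i,s}$, for $i\in[n]$ and $s\in\{-1,0,1\}$. It reports whether some $a\in X$ satisfies $a_{\pi_i}=s$ whenever $p_{i,s}=1$. Depth-first search on prefixes lists the renamed prompt with polynomially many such queries.

We then run the FPRAS for #DNF (Karp et al., 1989) or the FPTAS for #COL (Liu et al., 2019, Theorem 1.6). The whole procedure is a circuit of size $\mathrm{poly}(n,1/\varepsilon)$ with NAND, coin and oracle gates. As in Li et al. (2024), the model emits one gate value per step.

The positional embedding is a one-hot encoding of the step, with $\star$ serving as step zero. In the first layer, head $r$ attends to generated position $r$ if it exists, and to $\star$ otherwise. This copies the history into channels indexed by a step and a token. Gating by the current step selects the inputs of the next gate.

For an oracle gate, a feedforward layer forms $w_{v,s}=\sum_i\mathbf 1[\pi_i=v]\,p_{i,s}$. A selective sum with score $-\sum_{v,s}w_{v,s}\mathbf 1[a_v\ne s]$ answers the query.

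The output scores are the indicator of the unused names during the first $n$ steps. Afterwards they are $(1,1)$ on the two bits for a coin gate, and one-hot for any other gate. Tokens are sampled in proportion to these scores. Every operation treats the names alike. ∎

### A.3 Proof of Theorem 3.2

Let $m=n^2$. We work in $L^2(\{\pm1\}^n)$ with the uniform measure and write $\chi_S(x)=\prod_{v\in S}x_v$. Let $I_a$ be the indicator of term $a$, and let $\mathrm{var}(a)$ be its set of variables. Let $f$ be the indicator of the formula, and put $\mu=\mathbb Ef=\|f\|^2$.

**The iteration.** Let $P_a$ be the orthogonal projection onto
$$\mathrm{span}\{I_a\chi_S:\ |S|\le t,\ S\cap\mathrm{var}(a)=\emptyset\}.$$
Start with $u_a=0$, write $u=\sum_{a\in X}u_a$, and update all terms simultaneously:
$$u_a\leftarrow u_a+\tfrac1mP_a(1-u).\tag{1}$$

Put $K=\sum_aP_a$, so that $0\preceq K\preceq m\,\mathrm{Id}$. Every function in the range of $P_a$ vanishes wherever $f$ does. Hence $P_a1=P_af$ and $\mathbb Eu=\langle f,u\rangle$. After $R$ updates we have $f-u=Qf$, where $Q=(\mathrm{Id}-K/m)^R$. Therefore
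$$\mathbb Eu=\mu-\|Q^{1/2}f\|^2.\tag{2}$$

**Convergence.** We split $f$ by the first satisfied term, as in Razborov's (2009) proof of Bazzi's theorem. Order the terms arbitrarily and write $f=\sum_af_a$ with $f_a=I_ah_a$. Here $h_a$ is a CNF on the variables outside $\mathrm{var}(a)$, stating that no earlier term holds given $I_a=1$. The $f_a$ have disjoint supports, so $\sum_a\|f_a\|^2=\mu$.

A CNF with at most $m$ clauses has Fourier weight at most $2\cdot2^{-t/O(\log m)}$ above degree $t$ (Tal, 2017). Choose $t=O(\log m\,\log(m/\varepsilon))$ so that this weight is at most $\varepsilon/(4m^2)$. Since $\mathbb EI_a\le\mu$, we get $\|f_a-P_af_a\|^2\le\varepsilon\mu/(4m^2)$. Thus
$$\Big\|f-\sum_aP_af_a\Big\|\le\tfrac12\sqrt{\varepsilon\mu}.$$

For a unit vector $y$, Cauchy–Schwarz gives
$$\Big\langle y,\,Q^{1/2}\sum_aP_af_a\Big\rangle\le\Big(\sum_a\|P_aQ^{1/2}y\|^2\Big)^{1/2}\sqrt\mu=\langle y,KQy\rangle^{1/2}\sqrt\mu\le\sqrt{m\mu/R}.$$
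The last step uses $x(1-x/m)^R\le m/R$ on $[0,m]$.

Take $R=\lceil4m/\varepsilon\rceil$. As $\|Q\|\le1$, the last two displays give $\|Q^{1/2}f\|\le\sqrt{\varepsilon\mu}$. By (2), $(1-\varepsilon)\mu\le\mathbb Eu\le\mu$.

**Implementation.** Position $a$ stores the coefficients of $u_a=I_a\sum_Sg_a(S)\chi_S$. Write $a^D=\prod_{v\in D}a_v$ and $\kappa(a,b)=\mathbb E[I_b\mid I_a=1]$. If $S$ avoids $\mathrm{var}(a)$ and $S'$ avoids $\mathrm{var}(b)$, then
$$\mathbb E[I_b\chi_{S'}\chi_S\mid I_a=1]=\kappa(a,b)\,b^{S\setminus S'}\,a^{S'\setminus S}.$$
So, for $S$ avoiding $\mathrm{var}(a)$, update (1) reads
$$g_a(S)\leftarrow g_a(S)+\frac1m\Big(\mathbf 1[S=\emptyset]-\sum_{S'}a^{S'\setminus S}\sum_{b\in X}\kappa(a,b)\,b^{S\setminus S'}g_b(S')\Big).$$
The other coefficients stay zero.

The embedding supplies the bits $\mathbf 1[a^D=1]$, $\mathbf 1[a^D=-1]$ and $\mathbf 1[D\cap\mathrm{var}(a)=\emptyset]$ for $|D|\le t$. With channels indexed by $(S,S')$, everything except the sum over $b$ is gating or an invariant linear map.

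For that sum, let $c(a,b)$ count the variables on which $a$ and $b$ conflict, and let $d(a,b)=|\mathrm{var}(b)\setminus\mathrm{var}(a)|$. Then $\kappa(a,b)=2^{-d(a,b)}\mathbf 1[c(a,b)=0]$. For each $j\in\{0,\dots,n\}$, use a selective sum with score
$$-c(a,b)-(d(a,b)-j)^2,$$
which is an inner product of $O(n^2)$ embedding features. Add the results with weights $2^{-j}$. Scratch channels are erased after each loop.

Position $\star$ issues the query of the empty term. In loop $R+1$ it obtains $\sum_b(\mathbb EI_b)\,g_b(\emptyset)=\mathbb Eu$, and the answer is $2^n\mathbb Eu$. The width is $n^{O(t)}$. ∎

### A.4 Proof of Theorem 3.3

For a uniformly random map $c:[n]\to[q]$, put
$$p(z)=\mathbb E_c\prod_{uv\in X}\big(1-z\,\mathbf 1[c_u=c_v]\big).$$
Then $p(0)=1$, $\deg p\le\Delta n/2$, and the number of proper colorings is $q^np(1)$. We use two known results.

- There is $\tau=\tau(\Delta)>0$ such that $p$ has no zero within distance $\tau$ of $[0,1]$ (Liu et al., 2019, Theorem 1.2).
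- For each $\tau$ there are $\beta>1$ and $C'$ with the following property. For every $t$, some fixed linear combination of the first $t$ Taylor coefficients of $\ln p$ at zero lies within $C'\beta^{-t}\deg p$ of $\ln p(1)$, for all such zero-free polynomials (Barvinok, 2016, Lemmas 2.2.1 and 2.2.3).

The $j$th coefficient of $p$ is an invariant polynomial of degree at most $j$ in the edge indicators $x_e$. The same then holds for $\ln p$. So the estimate has the form $\sum_{|A|\le t}w_A\mathbf 1[A\subseteq X]$ with invariant weights $w_A$.

Position $\star$ collects the $x_e$ by a selective sum. It evaluates the estimate using one unit $\mathrm{ReLU}(\sum_{e\in A}x_e-|A|+1)$ for each $A$.

Finally, it clamps the estimate to $[-n\ln q,0]$, which contains $\ln p(1)$. It exponentiates by linear interpolation with knots at most $0.1$ apart, and multiplies by $q^n$. This takes $O(n)$ units and loses a factor of at most $e^{0.1}$. ∎

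## B Deferred Proofs for Section 4

Fix a reasoner of width at most $n^k$, where $k\le n^{1/3}$. A *model index* is a generated position or an element of one of the sets that define the width.

### B.1 Supports and Base Graphs

For large $n$ and $1\le s\le n/4$, every subgroup of $S_n$ of index less than $\binom ns$ contains all even permutations that fix pointwise some set of fewer than $s$ points (Dixon and Mortimer, 1996, Theorem 5.2B).

We have $\binom n{2k+1}>n^k$. So each model index $a$ has a *support*: a set of at most $2k$ names such that every even permutation fixing those names fixes $a$.

For each $N\in\{6,12,24,\dots\}$ there is a simple connected bipartite cubic Ramanujan graph $G=(V,E)$ on $N$ vertices (Marcus et al., 2015). We call it a *base graph*. Its edge expansion is at least $(3-2\sqrt2)/2>1/12$.

If $B\subseteq V$ and $|B|<N/37$, then $G-B$ has a component with more than $N/2$ vertices. Otherwise, summing the expansion bound over components would give $(N-|B|)/12\le3|B|$. Call this component $\mathrm{big}(B)$. It shrinks as $B$ grows.

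Fix $v_0\in V$, and write $\mathbf e_v$ for the unit vectors of $\mathbb F_2^V$. For $b\in\mathbb F_2^V$, consider the system
$$\sum_{e\ni v}y_e=b_v\qquad(v\in V).\tag{3}$$
For $b=0$ it has the solution $y=0$. For $b=\mathbf e_{v_0}$ it has no solution, as summing the equations shows.

### B.2 Concealed Families

**Definition B.1.** Let $\Lambda$ be an abelian group of even permutations of the names, and let $\partial:\Lambda\to\mathbb F_2^V$ be a homomorphism. Let $(X_b)_{b\in\mathbb F_2^V}$ be prompts with $\lambda X_b=X_{b+\partial\lambda}$. An *index* is a model index or an element of some $X_b$.

The family is *concealed* if each index $a$ has a *footprint* $B(a)\subseteq V$, of size less than $N/148$ and constant on $\Lambda$-orbits, such that:

- **(C1)** For any four or fewer indices and any edge $uv$ disjoint from their footprints, some $\lambda\in\Lambda$ fixes these indices and has $\partial\lambda=\mathbf e_u+\mathbf e_v$.
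- **(C2)** Whether a prompt element $a$ belongs to $X_b$ depends only on the restriction of $b$ to $B(a)$.

**Lemma B.2.** Take a concealed family. Run the reasoner on $X_0$ and on $X_{\mathbf e_{v_0}}$ with the same emitted tokens, all fixed by $\Lambda$. Then the two runs take the same steps. Moreover, every computed array has the same sum in both runs over any $\Lambda$-invariant set of tuples of model indices.

*Proof.* For a tuple $\bar a$ of at most four indices, let $B(\bar a)$ be the union of their footprints. Call $\lambda$ *good for $\bar a$* if
$$\mathbf e_{v_0}+\partial\lambda=\mathbf e_v\quad\text{for some }v\in\mathrm{big}(B(\bar a)).$$
An element good for a tuple is good for its subtuples. We need two further facts.

(i) Suppose $\lambda$ is good for a tuple $\bar a$ of at most three indices, and $O$ is a $\Lambda$-orbit of indices. Then some $\lambda_O$ satisfies $\lambda_O\bar a=\lambda\bar a$ and is good for $(\bar a,c)$ for every $c\in O$.

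To see this, take a path inside $\mathrm{big}(B(\bar a))$ from $v$ to $\mathrm{big}(B(\bar a,c))$. The latter set is the same for all $c\in O$. Multiply $\lambda$ by the elements that (C1) gives for $\bar a$ and the edges of this path. Since the identity is good for the empty tuple, it follows that every tuple has a good element.

(ii) If $\lambda$ is good for a prompt element $c$, then
$$c\in X_{\mathbf e_{v_0}}\iff\lambda c\in X_{\mathbf e_v}\iff\lambda c\in X_0.$$
The second equivalence is (C2), since $v\notin B(c)=B(\lambda c)$.

Write $h^1$ for an array computed on $X_{\mathbf e_{v_0}}$, and $h^0$ for the same array on $X_0$. We claim that
$$h^1(\bar a)=h^0(\lambda\bar a)\quad\text{whenever }\lambda\text{ is good for }\bar a.\tag{4}$$

Weights, masks and embeddings satisfy (4) by invariance. This includes the embeddings of the emitted tokens, because $\Lambda$ fixes those tokens.

Every other array is obtained by entrywise functions and by sums or maxima over one index. At most four indices occur at once. The largest case is attention, which involves two positions, a head and a head coordinate.

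Entrywise functions preserve (4). For a sum or maximum over $c$, split the range into $\Lambda$-orbits. On an orbit $O$, facts (i) and (ii) show that $c\mapsto\lambda_Oc$ is a bijection between the ranges in the two runs. By induction it matches equal entries. This proves (4).

One element $\lambda$ is good for a whole orbit of tuples and permutes that orbit, so the orbit sums agree. In particular, the $S_n$-fixed entries agree, and the two runs choose the same next step. ∎

### B.3 From Naming Tokens to Queries

Prompts $(X^z)_{z\in\{0,1\}^M}$ form a *system of hidden bits* if there are groups $\Lambda_1,\dots,\Lambda_M$, moving disjoint sets of names, with the following property. For every $i$ and every setting of the other bits, the two prompts obtained by varying $z_i$ are the members $X_0$ and $X_{\mathbf e_{v_0}}$, in some order, of a concealed family with group $\Lambda_i$.

**Lemma B.3.** On a system of hidden bits, the reasoner's answer on $X^z$ can be sampled by a randomized algorithm that queries at most $2kT$ bits of $z$.

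Consequently, let $1\le D\le M$, and suppose no answer is valid both for $z=0$ and for some $z$ of weight $D$. Then a correct reasoner has $T\ge M/(6kD)$.

*Proof.* For a token $a$, let $\mathrm{mv}(a)$ be the set of $i$ such that $\Lambda_i$ does not fix $a$. Each such group moves a name in the support of $a$, so $|\mathrm{mv}(a)|\le2k$. For a plain token the set is empty. The group $\prod_i\Lambda_i$ is abelian, so $\mathrm{mv}$ is constant on its orbits.

The simulator keeps all bits in $\mathrm{mv}(a)$ queried, for every token $a$ emitted so far. If bit $i$ is unqueried, then $\Lambda_i$ fixes the history. By Lemma B.2, flipping $z_i$ preserves:

- the $S_n$-fixed entries of the state;
- the total sampling weight of each class $\{a:\mathrm{mv}(a)=J\}$;
- the weight of each token $a$ with $i\notin\mathrm{mv}(a)$.

This holds for every setting of the other bits. The simulator can therefore sample the class $J$ of the next token without a query. It then queries the bits in $J$ and samples the token within that class. The choice of steps and the final answer need no further queries. The same argument allows an initial given token that every $\Lambda_i$ fixes.

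For the second claim, run the simulator with the same randomness on $0$ and on a uniform $z$ of weight $D$. The runs differ with probability at most $2kTD/M$. Correctness requires this probability to be at least $1/3$. ∎

### B.4 The DNF Gadget

We need a bit that can be flipped by a renaming, even when a small constant fraction of the names must stay fixed. A parity of many variables plays a similar role against limited independence (Luby and Veličković, 1996), but permuting its variables does not flip it. We instead let a linear secret-sharing scheme (Massey, 1993) act by swaps.

A vector $u\in\mathbb F_2^\ell$ acts on $\ell$ pairs of variables by swapping pair $i$ when $u_i=1$.

**Lemma B.4.** There is a constant $\ell_0$ such that, for all $\ell\ge\ell_0$, some subspace $U\le\mathbb F_2^\ell$ and linear map $\sigma:U\to\mathbb F_2$ satisfy the following.

1. For any set of at most $\ell/40$ coordinates, some $u\in U$ vanishes on them and has $\sigma(u)=1$.
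2. There are a $U$-invariant set $A\subseteq\{\pm1\}^{2\ell}$ of density at least $1/2$ and a map $g:A\to\mathbb F_2$ with $g(ux)=g(x)+\sigma(u)$. In particular, $g$ is balanced.

*Proof.* Let $d=\lfloor\ell/4\rfloor$, and let $L$ be a uniform $\ell\times d$ matrix over $\mathbb F_2$. For $w\neq0$ and uniform $x$, the vector $Lw$ fixes $x$ with probability $(3/4)^\ell$. So the expected fraction of $x$ fixed by some $Lw$ with $w\ne0$ is at most $2^{\ell/4}(3/4)^\ell=o(1)$.

The binary entropy of $1/40$ is less than $0.17$. So the first unit vector of $\mathbb F_2^d$ is a sum of at most $\ell/40$ rows of $L$ with probability at most $2^{0.17\ell-d}=o(1)$.

Fix $L$ for which the fraction is at most $1/2$ and no such sum exists. Then $L$ is injective, since otherwise the fraction would be one. Let $U$ be its image, and set $\sigma(Lw)=w_1$. Part 1 follows by linear duality.

Let $A$ be the set of $x$ with trivial stabilizer in $U$. Choose one representative $x_0$ of each orbit in $A$, and put $g(ux_0)=\sigma(u)$. ∎

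**Construction.** Give each edge $e$ of a base graph a block $x_e$ of $\ell$ pairs of variables. Give it also $\ell$ unused pairs that are swapped in the same way, so that all our permutations are even. Set $\Lambda=U^E$ and $(\partial\lambda)_v=\sum_{e\ni v}\sigma(\lambda_e)$.

The DNF $F_b$ has two kinds of terms:

- for each edge $e$, every assignment to $x_e$ outside $A$;
- for each vertex $v$, every assignment in $A^3$ to its three blocks with $\sum_{e\ni v}g(x_e)\ne b_v$.

Then $\lambda F_b=F_{b+\partial\lambda}$. The gadget has $6\ell N$ names and at most $2N2^{6\ell}$ terms.

An assignment falsifies $F_b$ exactly when every block lies in $A$ and $y_e=g(x_e)$ solves (3). Thus $F_{\mathbf e_{v_0}}$ is a tautology. The solution $y=0$ shows that $F_0$ is false with probability
$$\gamma\ \ge\ 4^{-|E|}=8^{-N}.$$

**Lemma B.5.** Let $N>148\max\{1,320k/\ell\}$, and let $\mathcal S,\mathcal S'$ be sets of terms on variables outside the gadget. Then the family
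$$X_b=\{s\wedge a:\ s\in\mathcal S,\ a\in F_b\}\cup\mathcal S'$$
is concealed.

*Proof.* For each $\Lambda$-orbit of model indices, fix a representative and its support. Call an edge *heavy* for the orbit if this support contains more than $\ell/160$ of the edge's names. At most $320k/\ell$ edges are heavy. The footprint consists of one endpoint of each.

A term built from the first kind has a fixed endpoint of $e$ as its footprint. A term built from the second kind has footprint $\{v\}$. Terms in $\mathcal S'$ have empty footprints. Then (C2) holds.

For (C1), let $e$ be disjoint from the footprints of at most four indices. No term among them reads $x_e$. The chosen supports together contain at most $\ell/40$ names of $e$. Lemma B.4 gives $u\in U$ with $\sigma(u)=1$ that fixes these names.

Let $\lambda$ act by $u$ on $e$ and trivially elsewhere. It fixes the terms and the representatives. Since $\Lambda$ is abelian, it also fixes every index in the orbits of the representatives. ∎

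### B.5 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Put
$$\ell=\min\big\{\max\{k,\ell_0\},\ \lfloor(\log n)/12\rfloor\big\},$$
and take the smallest base graph allowed by Lemma B.5. Then $N=O(1+k/\log n)$. A gadget has $6\ell N=O(k)$ names and at most $2N\sqrt n\le n$ terms. For $C$ large enough, $\gamma\ge4\gamma_0$.

Let $M\ge1$ be the largest power of two not exceeding $\min\{\gamma_0/\varepsilon,\ n/(12\ell N)\}$. Take $M$ disjoint gadgets and $\log M$ address variables. Let gadget $F^{(i)}$ be $F_0$ if $z_i=1$, and $F_{\mathbf e_{v_0}}$ otherwise. Define
$$X^z=\bigvee_{i=1}^M\big([\text{address}=i]\wedge F^{(i)}\big).$$

This DNF has at most $n$ variables and $n^2$ terms. By Lemma B.5, these prompts form a system of hidden bits.

The satisfying fraction of $X^z$ is $1-\gamma|z|/M$, and $\gamma/M\ge4\varepsilon$. Since $(1+\varepsilon)(1-4\varepsilon)<1-\varepsilon$, no answer is valid for both $|z|=0$ and $|z|=1$. Lemma B.3 gives $T\ge M/(6k)$, which is the stated bound for $C$ large enough. ∎

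**Proof of Theorem 4.2.** Put $\ell=\max\{k,\ell_0\}$. Then $N$ can be an absolute constant, and $\gamma=\Omega(1)$. For some constant $C'$, a gadget has at most $2^{C'k}$ terms and $C'k$ names.

Let $M=\lfloor\log n/(C'k)\rfloor$, which is positive when $c$ is small. Choose $M$ disjoint gadgets according to $z$ as above, and expand their conjunction into a DNF $\Phi^z$. It has at most $n$ terms and satisfying fraction $(1-\gamma)^{|z|}$.

By Lemmas B.5 and B.3 with $T=0$, the answer distribution does not depend on $z$. The counts for $0^M$ and $1^M$ have ratio $r=(1-\gamma)^{-M}$, which exceeds $n^{2c/k}$ for small $c$. This proves part 1.

For part 2, use $(x\wedge\Phi^z)\vee(\neg x\wedge\Phi^{z'})$, with a fresh variable $x$ and disjoint gadgets on the two sides. Every gadget group fixes the name of $x$, so the answer distribution does not depend on $(z,z')$.

The true marginal of $x$ is $r/(1+r)$ for $(0^M,1^M)$ and $1/(1+r)$ for $(1^M,0^M)$. On one of these prompts the error is at least $1/2-1/(1+r)\ge1/2-n^{-c/k}$. ∎

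### B.6 Proof of Theorem 4.3

The hypothesis implies $k\le\log n$. Take the smallest base graph with $N>296k$.

**The gadget.** For each $v\in V$, create eight *centers* $(v,s)$, where $s$ assigns a bit $s_e$ to each edge $e\ni v$. Create also *ports* $(v,e,y)$ for $e\ni v$ and $y\in\mathbb F_2$. There are two kinds of *links*:

- an inner link of type $(v,e)$ joins $(v,s)$ to $(v,e,s_e)$;
- an outer link of type $e=uv$ joins $(u,e,y)$ to $(v,e,y)$.

Each type $\tau$ has a length $L_\tau\in\{1,\dots,5\}$, chosen below. Every link is a path of that length with its own interior names.

The graph $H_b$ contains all outer links, and the inner links at those centers $(v,s)$ with $\sum_es_e=b_v$. All other names are isolated. The maximum degree is three.

The group $\Lambda=\mathbb F_2^E$ adds $\lambda_e$ to every bit attached to $e$, carrying the paths along. Give each name an isolated twin that moves in the same way, so that all permutations are even. With $(\partial\lambda)_v=\sum_{e\ni v}\lambda_e$, we have $\lambda H_b=H_{b+\partial\lambda}$. The gadget has $n_0=O(k)$ names.

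**Concealment.** Give each name of the gadget a *home* in $V$. Centers, ports and inner links at $v$ have home $v$. Interior names of the outer links of $e$ have a fixed endpoint of $e$ as their home. Twins share homes.

The footprint of a model index is the set of homes met by the support of its orbit's representative. The footprint of a prompt edge is the set of homes of its ends. Each footprint has size at most $2k<N/148$.

Flipping $e$ moves only names whose home is an endpoint of $e$, which gives (C1). Outer links are always present, and inner links at $v$ depend only on $b_v$, which gives (C2). Both properties persist when a fixed graph on other names is added.

**The counts differ.** We use the standard series and flow expansions of the Potts model (see Sokal, 2005). A path of length $L$ with end colors $c,c'\in\mathbb Z_q$ has
$$\frac{(q-1)^L}{q}\Big(1+\xi\sum_{j\in\mathbb Z_q\setminus\{0\}}e^{2\pi ij(c-c')/q}\Big),\qquad\xi=\Big(\frac{-1}{q-1}\Big)^L,$$
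proper extensions. Multiply over the links and sum over the colors of the centers and ports. The number of colorings of $H_b$ becomes a positive factor independent of $b$, times
$$W_b=\sum_{\phi}\ \prod_{\text{links }l:\ \phi(l)\ne0}\xi_{\mathrm{type}(l)}.$$
Here $\phi$ ranges over the $\mathbb Z_q$-flows on the links of $H_b$. As a formal polynomial, $W_b$ has degree at most four in each variable $\xi_\tau$.

The coefficient of $\prod_\tau\xi_\tau$ counts the flows whose support has exactly one link of each type. The support of a flow has no vertex of degree one. So the three chosen inner links at $v$ share a center, and each meets the chosen outer link at its port. The bits of the chosen outer links therefore solve (3). For $b=\mathbf e_{v_0}$, the coefficient is zero.

For $b=0$, the solution $y=0$ selects a subdivision of $G$. Split $G$ into three perfect matchings, orient all edges from one side to the other, and give the matchings the values $1,1,-2$. This is a nowhere-zero flow, so the coefficient is positive.

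Thus $W_0-W_{\mathbf e_{v_0}}$ is a nonzero polynomial. The five possible lengths give five distinct values of each variable, so it cannot vanish for every choice of lengths. Fix a choice where it does not vanish.

The two graphs now have different numbers of colorings. Both numbers are positive integers of size at most $q^{n_0}$, so their natural logarithms differ by at least $q^{-n_0}$.

**Amplification.** Take $M=\lfloor n/n_0\rfloor$ disjoint gadgets, and let $z_i$ select between $H_0$ and $H_{\mathbf e_{v_0}}$ in gadget $i$. These prompts form a system of hidden bits.

Put $D=\lfloor2q^{n_0}\ln\rho\rfloor+1\le3q^{n_0}\log\rho$. For $C$ large enough, the hypothesis gives $D\le M$. Coloring counts multiply over disjoint unions, so the counts for $|z|=0$ and $|z|=D$ differ by a factor greater than $\rho^2$. By Lemma B.3,
$$T\ \ge\ \frac{M}{6kD}\ \ge\ \frac{n}{36\,k\,n_0\,q^{n_0}\log\rho}\ \ge\ \frac{n}{2^{Ck}\log\rho}.\qquad∎$$
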